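# The Approximability of the Minimum Consistent DFA Problem for Counters Is Determined by the Factorization of the Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitt and Warmuth proved that the minimum consistent DFA problem is hard to approximate even on samples labeled by a modular counter. The best approximation exponent attainable in polynomial time on such samples is determined here for every modulus $M$. A consistent DFA with $O(|I|^{\theta(M)})$ states can always be found, where $|I|$ is the length of the sample. For $M\ge3$, no smaller exponent is attainable unless NP = ZPP. The threshold $\theta(M)$ depends on the prime factorization of $M$. It is $1/2$ for every odd prime, $3/5$ for $M=8$, and $2/3$ for $M=9$, and it comes arbitrarily close to 1. Counters with prime modulus are shown to be pac-learnable in terms of DFAs. The class of all counters, although polynomially predictable, is not pac-learnable in terms of DFAs unless NP = RP.

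**Key Words and Phrases:** Approximation thresholds; counter automata; minimum consistent DFA; pac-learning

## 1. Introduction

A counter modulo $M$ accepts a word when the number of occurrences of letters from some hidden subset of the alphabet is divisible by $M$. Suppose that a sample $I$ of positive and negative words has been labeled by such a counter. A consistent DFA with $M$ states then exists. How many states does a polynomial-time algorithm need, and how does the answer depend on $M$?

Counters are the machines with which Pitt and Warmuth [12] proved their nonapproximability theorems. In that work the modulus is a parameter of the reduction. How well the problem *can* be approximated for a given modulus appears not to have been asked.

We determine the answer to within a factor $|I|^\epsilon$. Write $M=2^eM'$ with $M'$ odd, and let $\Omega(M')$ count the prime factors of $M'$ with multiplicity. Define

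$$
d(M)=\Omega(M')+\begin{cases}e/2&\text{if } e\ge2,\\ 0&\text{if } e\le1,\end{cases}
\qquad\qquad
\theta(M)=\frac{d(M)}{d(M)+1}.
$$

A deterministic polynomial-time algorithm finds a consistent DFA with $O(|I|^{\theta(M)})$ states (Theorem 3.1). For $M\ge3$ and $\epsilon>0$, no polynomial-time algorithm guarantees $O(|I|^{\theta(M)-\epsilon})$ states unless NP = ZPP (Theorem 4.1). Since the optimum is at most $M$, the same threshold governs the approximation ratio.

| $M$ | 2 | 4, 6, any odd prime | 8 | 9, 12, 15, 16 | 24, 32 | 27, 105 |
|---|---|---|---|---|---|---|
| $\theta(M)$ | 0 | 1/2 | 3/5 | 2/3 | 5/7 | 3/4 |

Thus counting modulo 8 gives a strictly harder problem than counting modulo any fixed prime, however large.

### 1.1. Earlier Nonapproximability Results

For a fixed modulus, the lower bounds of [12] are constants, such as $p^{(1-\epsilon)\log\log p}$ states for a large prime $p$. With a modulus that grows with the instance, the same paper excludes the ratio $|I|^{1/14-\epsilon}$. These results assume only P $\ne$ NP, whereas our reduction is randomized.

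Chalermsook, Laekhanukit, and Nanongkai [2] obtained hardness $|I|^{1-\epsilon}$ for the unrestricted problem, and $|I|^{1/2-\epsilon}$ when an NFA may be output. Their targets are acyclic automata with $|I|^\epsilon$ states, so their results do not apply to counters. Theorem 3.1 shows that the first bound cannot hold for counters of any fixed modulus unless P = NP. The cryptographic method of Kearns and Valiant [9] does not apply either, because counters are polynomially predictable [6].

### 1.2. Sources of the Techniques

The algorithm starts from the lattice generated by the positive examples, as do Helmbold, Sloan, and Warmuth [6]. It finishes with a list of exceptions, as do Board and Pitt [1].

The lower bound adapts three existing methods.

- Lemma 4.4 recovers an assignment from the power sums of sparse tables. This is the method of the recent polynomial-factor hardness proofs for lattice problems (see [3, 5]), which to our knowledge originates in OpenAI's 2026 reduction for the closest vector problem. We prove the variant that we need and claim no novelty for the method.
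- Testing a linear functional against random low-degree functions follows Khot and Saket [10]; see also [4].
- Lemma 4.5 follows Hosseini, Lovett, and Yaroslavtsev [7], who replace a $K$-state streaming algorithm by a linear sketch with $K^{O(\log M)}$ values. An exact exponent cannot survive that loss, so we prove a version with $16K$ values.

### 1.3. Consequences for Learning Counters

Predictability leaves open whether a learner can express its hypothesis as a DFA. We show that $d(M)$ is exactly the exponent of $1/\epsilon$ in the number of states that an efficient learner needs to reach error $\epsilon$, unless NP = RP. This exponent is 1 on the odd primes and is unbounded in general.

Section 2 gives definitions. Section 3 presents the algorithm, and Section 4 proves the matching lower bound. Sections 5 and 6 treat binary alphabets and nondeterministic representations. Section 7 treats learning, and Section 8 lists open problems.

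## 2. Definitions

A *sample* $I$ consists of an alphabet $\Sigma$ and finite sets $\mathrm{POS},\mathrm{NEG}\subseteq\Sigma^*$. Its length $|I|$ is the sum of $|w|+1$ over its words. An automaton is *consistent* with $I$ if it accepts all of POS and none of NEG. The least number of states of a consistent DFA is *opt*.

Let $\vec w\in\mathbb Z_M^\Sigma$ be the vector of letter counts of $w$. For $\tau\in\{0,1\}^\Sigma$, the *$M$-counter* $C(M,\tau)$ is the $M$-state DFA that accepts $w$ exactly when $\tau\cdot\vec w=0$ in $\mathbb Z_M$. These are the CDFAs of [12].

Consider the prime powers $q=p^e$ in the factorization of $M$, and call $q$ *active* if $q\ne2$. For active $q$, put

$$
\rho_q=\begin{cases}p&\text{if $p$ is odd},\\4&\text{if }p=2,\end{cases}
\qquad\qquad d_q=\frac{\log q}{\log\rho_q}.
$$

Then $d=d(M)=\sum_q d_q$, and $d\ge1$ whenever $M\ge3$. We write $\theta$ for $\theta(M)$. Logarithms have base 2.

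By the Hermite and Smith normal form algorithms [8], one can solve linear systems over $\mathbb Z_M$ in polynomial time. One can also compute canonical representatives in quotients of $\mathbb Z_M^\Sigma$ and sample those quotients uniformly. We ignore the exponentially small error in simulating uniform choices by coin flips.

We use the elementary character theory of finite abelian groups. We also use Warning's second theorem [14] in the following form: *the common zeros of $r$ quadratic forms over $\mathbb F_3$ make up at least a $3^{-2r}$ fraction of the space.*

## 3. Finding a Small Consistent DFA

**Theorem 3.1.** *Given $M\ge2$ and a sample $I$ consistent with an $M$-counter, a consistent DFA with at most $(M^2+1)|I|^{\theta}$ states can be found deterministically in time polynomial in $M$, $|\Sigma|$, and $|I|$.*

Let $G$ be the quotient of $\mathbb Z_M^\Sigma$ by the subgroup generated by the vectors of the positive words. Let $[w]$ be the class of $\vec w$. Every homomorphism from $G$ vanishes on POS, and we seek a small one that vanishes on little of NEG.

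**Lemma 3.2.** *Given nonnegative integer weights on NEG and $R\ge1$, one can compute in polynomial time a homomorphism $h:G\to B$ with $|B|\le M^2R^d$, such that the negative words with $h[w]=0$ carry at most a $1/R$ fraction of the weight.*

**Proof.** First consider the negative words with $2[w]=0$. The target counter maps such a word to an element of order 2 in $\mathbb Z_M$, which must be $M/2$. Hence the linear system

$$
\sigma\cdot\vec w=0\quad(w\in\mathrm{POS}),\qquad
\sigma\cdot\vec w=M/2\quad(w\in\mathrm{NEG},\ 2[w]=0)
$$

is solvable. Any solution gives a homomorphism $G\to\mathbb Z_M$ that vanishes on none of these negative words.

For every other negative word, the order of $[w]$ is a divisor of $M$ greater than 2. It is therefore divisible by $\rho_q$ for some active $q=p^e$. Assign the word to one such $q$. For a uniform $\sigma\in\mathrm{Hom}(G,\mathbb Z_q)$, the value $\sigma[w]$ is uniform on a subgroup whose size is the $p$-part of the order of $[w]$. It vanishes with probability at most $1/\rho_q$.

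Thus some $\sigma$ vanishes on at most a $1/\rho_q$ fraction of the weight assigned to $q$. Such a $\sigma$ can be found by conditional expectations. Write $\sigma$ as a random combination of generators of $\mathrm{Hom}(G,\mathbb Z_q)$, and fix the coefficients one at a time. The unfixed part of $\sigma[w]$ is always uniform on a known subgroup, so the conditional probabilities can be computed.

Repeat this on the words that still map to zero, for $t_q=\lceil\log R/\log\rho_q\rceil$ rounds in all. Let $h$ be the tuple of all homomorphisms obtained. Since $q^{t_q}\le qR^{d_q}$, its codomain has size at most $M\prod_q qR^{d_q}\le M^2R^d$. □

**Proof of Theorem 3.1.** Apply the lemma with weights $|w|+1$ and $R=|I|^{1/(d+1)}$. Let $X$ be the set of negative words with $h[w]=0$. The words of $X$ have at most $|I|/R=|I|^\theta$ prefixes.

The DFA has one state for each such prefix and one for each element of $B$. It remembers its input $w$ while $w$ is one of the prefixes, and otherwise remembers only $h[w]$. It accepts when $h[w]=0$ and $w\notin X$. This DFA is consistent and has at most $M^2|I|^\theta+|I|^\theta$ states. □

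## 4. Forcing a Matching Gap

**Theorem 4.1.** *Fix $M\ge3$, $\epsilon>0$, and $c\ge0$. Unless NP = ZPP, no polynomial-time algorithm finds, for every sample $I$ consistent with an $M$-counter, a consistent DFA with $O(|\Sigma|^c|I|^{\theta-\epsilon})$ states.*

Fix a positive integer $J$. Let $\varphi$ be a 3-CNF formula with $n$ variables, where $n$ is sufficiently large in terms of all constants. In polynomial time, Section 4.2 constructs

- an integer $K\ge n$ that is polynomial in $n$;
- an alphabet $\Sigma$ with $|\Sigma|\le K^{1/J}$;
- samplers for distributions $\mathcal D^+$ and $\mathcal D^-$ on words of length at most $K^{2/J}$.

With $\delta=K^{-1/d-2/J}$, these have the following properties.

**Lemma 4.2.** *If $\varphi$ is satisfiable, some $M$-counter accepts every word in the support of $\mathcal D^+$ and rejects every word in the support of $\mathcal D^-$.*

**Lemma 4.3.** *If $\varphi$ is unsatisfiable, every DFA with at most $K$ states that accepts $\mathcal D^+$ with probability at least $1/2$ accepts $\mathcal D^-$ with probability at least $\delta/8$.*

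**Proof of Theorem 4.1.** We may assume $\epsilon<\theta$. Choose $J>(c+6)/\epsilon$. Draw $m=\lceil K^{1+1/d+4/J}\rceil$ words independently from each distribution to form POS and NEG. Then $|I|=O(K^{1/\theta+6/J})$, so

$$
|\Sigma|^c|I|^{\theta-\epsilon}=O\bigl(K^{1-\epsilon+(c+6)/J}\bigr)=o(K).
$$

If $\varphi$ is satisfiable, the supposed algorithm therefore always returns a consistent DFA with at most $K$ states.

If $\varphi$ is unsatisfiable, Lemma 4.3 shows that a fixed DFA with at most $K$ states is consistent with probability at most $\exp(-m\delta/8)\le\exp(-K^{1+2/J}/8)$. There are only $\exp(O(K^{1+1/J}\log K))$ such DFAs. With probability $1-o(1)$, none is consistent.

Run the algorithm for its allotted time and check its output. This puts 3-SAT in coRP, which implies NP = ZPP. □

The proof of Lemma 4.3 has two parts. First, a DFA that tests whether a long random sum is zero can do little better than compute a homomorphism. Second, when $\varphi$ is unsatisfiable, no small homomorphism does much better on our negative examples than the random ones of Section 3.

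### 4.1. Two Technical Lemmas

For $x\in\{0,1\}^n$, let $x(t)=\sum_{i=1}^n x_it^i$. A *term* is a product of at most three literals $x_i$ or $1-x_i$. A term is *forbidden* if it is the product of the negated literals of a clause of $\varphi$.

Given a prime $p$ and an integer $k\ge1$, put $D=(n+p)k$. Let $\mathbb F$ be the smallest field of characteristic $p$ with more than $2nk^2+nD$ elements. A *$p$-cell* is specified by a term $y$ and elements $\beta,v\in\mathbb F$, and denotes the Boolean function

$$
y_{\beta,v}(x)=y(x)\cdot\mathbf 1[x(\beta)=v].
$$

The cell is *forbidden* if $y$ is. The constant function 1 is the cell $1_{0,0}$. For functions $\ell$ and $f$ on $\{0,1\}^n$, write $\ell(f)=\sum_x\ell(x)f(x)$.

**Lemma 4.4.** *Suppose that $\varphi$ is unsatisfiable. Let $\ell:\{0,1\}^n\to\mathbb F_p$ satisfy $\ell(1)\ne0$, and suppose that $\ell(f)=0$ for every forbidden $p$-cell $f$. Then, for some $y$ and $\beta$, at least $k$ values $v$ have $\ell(y_{\beta,v})\ne0$.*

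**Proof.** Suppose not. We construct a satisfying assignment. Let $\mathbb L$ be an algebraic closure of $\mathbb F_p(t)$, and use the convention $0^0=1$. For each term $y$, define

$$
s_j^y(t)=\sum_x\ell(x)y(x)x(t)^j\in\mathbb F_p[t].
$$

This polynomial has degree at most $nj$, and $s_j^y(\beta)=\sum_v\ell(y_{\beta,v})v^j$.

*Step 1. For each $y$ there is a function $\mu_y:\mathbb L\to\mathbb F_p$, with support smaller than $k$, such that*

$$
s_j^y=\sum_\lambda\mu_y(\lambda)\lambda^j\qquad(0\le j\le D).\tag{1}
$$

Fix $y$ and omit the superscript. Let $S_\beta=\{v:\ell(y_{\beta,v})\ne0\}$ and $r=\max_\beta|S_\beta|<k$. If $r=0$, each $s_j$ with $j\le D$ vanishes on $\mathbb F$ and so is zero. We then take $\mu_y=0$. This case includes every forbidden term.

Otherwise, let $P(t,Z)=\sum_{i=0}^rP_i(t)Z^i$ be the determinant of the matrix with rows $(s_j,\dots,s_{j+r})$ for $0\le j<r$, followed by the row $(1,Z,\dots,Z^r)$. Each $P_i$ has degree at most $2nk^2$.

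At $t=\beta$, the first $r$ rows lie in the span of the vectors $(1,v,\dots,v^r)$ with $v\in S_\beta$. Hence $P(\beta,v)=0$ for every $v\in S_\beta$, and

$$
\sum_iP_i(\beta)s_{j+i}(\beta)=\sum_v\ell(y_{\beta,v})v^jP(\beta,v)=0.
$$

Comparing degrees with $|\mathbb F|$ gives the polynomial identity $\sum_iP_is_{j+i}=0$ whenever $j+r\le D$.

Now take $\beta$ with $S_\beta=\{v_1,\dots,v_r\}$. The Vandermonde factorization gives

$$
P_r(\beta)=\prod_i\ell(y_{\beta,v_i})\prod_{i<i'}(v_i-v_{i'})^2\ne0.
$$

So $P(\beta,Z)$ has degree $r$ and distinct roots. The discriminant of $P$ is therefore nonzero, and $P$ has $r$ distinct roots in $\mathbb L$. Solving the recurrence gives (1), with $\mu_y$ supported on these roots and taking values in $\mathbb L$.

Finally, $s_{pj}=s_j^p$. Thus $\sum_\lambda(\mu_y(\lambda)-\mu_y(\lambda)^p)(\lambda^p)^j=0$ for $0\le j<r$. The elements $\lambda^p$ are distinct, so $\mu_y(\lambda)=\mu_y(\lambda)^p$. The values of $\mu_y$ therefore lie in $\mathbb F_p$.

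*Step 2. The functions $\mu_y$ yield an assignment.*

A function supported on at most $D$ points is zero if its moments of orders $0,\dots,D-1$ vanish. In particular, $\mu_y$ depends only on the function denoted by $y$. If $y$ has at most two literals, then $s_{j+1}^y=\sum_it^is_j^{x_iy}$ and $s_j^{(1-x_i)y}=s_j^y-s_j^{x_iy}$. The same observation gives

$$
\lambda\mu_y(\lambda)=\sum_it^i\mu_{x_iy}(\lambda),
\qquad
\mu_{(1-x_i)y}=\mu_y-\mu_{x_iy}.\tag{2}
$$

Since $\sum_\lambda\mu_1(\lambda)=\ell(1)\ne0$, we can fix $\lambda$ with $\mu_1(\lambda)\ne0$. Put $x_i^*=\mu_{x_i}(\lambda)/\mu_1(\lambda)\in\mathbb F_p$. Taking $y=1$ in (2) shows that $\lambda=\sum_ix_i^*t^i$. Comparing coefficients of $t^i$ in (2) then gives $\mu_{x_iy}(\lambda)=x_i^*\mu_y(\lambda)$.

The choice $y=x_i$ shows that $x_i^*\in\{0,1\}$. Induction on the number of literals gives $\mu_y(\lambda)=y(x^*)\mu_1(\lambda)$ for every term. All forbidden terms therefore vanish at $x^*$, so $x^*$ satisfies $\varphi$. □

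For the second lemma, let $A$ be a finite abelian group with $MA=0$, and assign a word $W(u)$ to each $u\in A$. Let $T=\lceil\log^4K\rceil$. For $z\in A$, let $\mathcal D_z$ be the distribution of $W(u_1)\cdots W(u_T)$, where $(u_1,\dots,u_T)$ is uniform among the tuples with sum $z$.

**Lemma 4.5.** *Let $K$ be sufficiently large in terms of $M$. Suppose that a distribution $\nu$ on $A$ gives probability at least $\delta$ to every subgroup of index at most $16K$. If a DFA with at most $K$ states accepts $\mathcal D_0$ with probability at least $1/2$, then for $z\sim\nu$ it accepts $\mathcal D_z$ with overall probability at least $\delta/8$.*

**Proof.** Classify the accepted tuples by the $T-1$ states reached between consecutive words. This partitions them into at most $K^{T-1}$ nonempty boxes $S=S_1\times\dots\times S_T$.

For one box, put $\alpha_j=|S_j|/|A|$ and $\mathrm{vol}(S)=\prod_j\alpha_j$. For each character $\chi$ of $A$, put $\phi_j(\chi)=\mathbb E_{u\in S_j}\chi(u)$ and $\Phi(\chi)=\prod_j\phi_j(\chi)$. Fourier inversion gives

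$$
g_S(z):=|A|\Pr_{u\in S}[u_1+\dots+u_T=z]=\sum_\chi\Phi(\chi)\chi(-z).
$$

A uniform tuple with sum $z$ lies in $S$ with probability $\mathrm{vol}(S)g_S(z)$.

Call $S$ *heavy* if $\mathrm{vol}(S)g_S(0)\ge K^{-(T-1)}/4$. The heavy boxes have total probability at least $1/4$ when $z=0$. Since $g_S(0)\le1/\alpha_j$ for every $j$, we have $g_S(0)\le\mathrm{vol}(S)^{-1/T}$. A heavy box therefore satisfies

$$
\mathrm{vol}(S)\ge(4K)^{-T}.\tag{3}
$$

Fix a heavy box. Put $\eta=(64K)^{-2}$ and $\Gamma=\{\chi:|\Phi(\chi)|\ge\eta\}$. Let $H_S$ be the common kernel of the characters in $\Gamma$. By Hölder's inequality, Parseval's identity, and (3),

$$
\sum_{\chi\notin\Gamma}|\Phi(\chi)|
\le\eta^{1-2/T}\sum_\chi\prod_j|\phi_j(\chi)|^{2/T}
\le\eta^{1/2}\prod_j\alpha_j^{-1/T}\le\frac1{16}.
$$

Consequently,

$$
g_S(z)\ge g_S(0)-1/8\qquad(z\in H_S).\tag{4}
$$

We claim that $H_S$ has index at most $16K$. Otherwise, greedy choice gives $\chi_1,\dots,\chi_r\in\Gamma$, with $r\le\log(32K)$, whose common kernel $H'$ has index greater than $16K$.

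For independent uniform $u,u'\in S_j$, let $\pi_j=\Pr[u-u'\notin H']$. Every $M$th root of unity other than 1 has real part at most $1-8/M^2$. Hence

$$
|\phi_j(\chi_i)|^2\le1-(8/M^2)\Pr[\chi_i(u-u')\ne1].
$$

Multiplying over $i$ and $j$ gives $\eta^{2r}\le\exp(-(8/M^2)\sum_j\pi_j)$. The number $b$ of indices with $\pi_j>1/2$ is therefore $O(\log^2K)$.

For every other index $j$, some coset of $H'$ contains at least half of $S_j$, so $\alpha_j\le1/(8K)$. By (3), $(4K)^{-T}\le(8K)^{-(T-b)}$. This gives $T\le b\log(8K)=O(\log^3K)$, a contradiction. The claim follows.

Thus $\nu(H_S)\ge\delta$ for every heavy box. By (4) and the nonnegativity of $g_S$, the acceptance probability is at least

$$
\delta\sum_{S\text{ heavy}}\mathrm{vol}(S)\bigl(g_S(0)-1/8\bigr)\ge\delta(1/4-1/8).
$$

The last step uses the disjointness of the boxes. □

### 4.2. The Alphabet and the Examples

Define constants $a_0=0$, $a_j=2a_{j-1}+2$ for $1\le j\le J$, and $a=\max(M,a_J)$. Set

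$$
K=n^{10aJ},\qquad k=\lceil\log^2K\rceil.
$$

Let $V$ be the collection of $p$-cells for all primes $p$ dividing $M$. For large $n$ we have $k\le n$, so each field has $O(n^3)$ elements and $|V|\le n^{10}$.

The alphabet is $\Sigma=V^a$, which has size at most $K^{1/J}$. A tuple of cells denotes the product of its entries. Shorter tuples are regarded as letters by padding them with the cell 1. A letter is *null* if one of its entries is forbidden.

Let $F$ be the additive group of functions $\{0,1\}^n\to\mathbb Z_M$ generated by the letters. Let $A$ be the quotient of $F$ by the subgroup generated by the null letters. An integer combination $f$ of letters has a class $[f]\in A$.

**Proposition 4.6.** *A presentation of $A$ as a quotient of $\mathbb Z_M^\Sigma$ can be computed in polynomial time.*

**Proof.** It suffices to find generators for the linear identities modulo $M$ among the letters. We use the standard spanning procedure for automata (compare [13]).

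A letter can be evaluated in one pass over $x_1,\dots,x_n$ by storing a partial sum and a bit for each of its $a$ cells. This requires polynomially many memory states. Represent its current state by a unit vector, and concatenate these vectors over all letters. Reading a specified bit at a specified position acts linearly on the concatenation.

Thus generators for the $\mathbb Z_M$-span of the vectors reachable after $i$ bits yield generators for the span after $i+1$ bits. Elimination keeps their number at most the dimension. After $n$ bits we obtain generators for the span of the vectors $(\sigma(x))_{\sigma\in\Sigma}$. The identities form its annihilator. □

For $u\in A$, let $W(u)$ be a canonical word of length at most $M|\Sigma|$ whose count vector represents $u$.

We next define a distribution $\nu_q$ on $A$ for each active $q=p^e$. Write $\rho=\rho_q$. Let $\kappa=p-1$ if $p$ is odd, and let $\kappa=2$ if $p=2$. Every $\kappa$th power is then 0 or 1 modulo $\rho$. A *random combination of order $b$* is a linear combination of the tuples in $V^b$ with independent uniform coefficients in $\{0,\dots,\rho-1\}$.

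- If $\rho\ge4$, choose independent random combinations $f,g$ of order 1, and output
$$z=(M/\rho)\,[\,2+f^\kappa-g^\kappa\,].$$
- If $\rho=3$, choose $j$ uniformly from $\{1,\dots,J\}$ and a random combination $f$ of order $a_{j-1}+1$, and output
$$z=(M/3)\,[\,1+f^2\,].$$

These expressions expand in polynomial time into combinations of products of at most $a$ cells. Let $\nu$ be the uniform mixture of the distributions $\nu_q$.

Finally, let $\mathcal D^+=\mathcal D_0$, and let $\mathcal D^-$ be $\mathcal D_z$ with $z\sim\nu$. All words have length at most $TM|\Sigma|\le K^{2/J}$.

### 4.3. A Consistent Counter

**Proof of Lemma 4.2.** Let $x^*$ satisfy $\varphi$, and let $\tau$ assign to each letter its Boolean value at $x^*$. Null letters receive 0, so evaluation at $x^*$ induces a homomorphism $A\to\mathbb Z_M$. On a word from $\mathcal D_z$, the counter $C(M,\tau)$ ends at the image of $z$.

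This image is zero when $z=0$. For $z$ in the support of $\nu_q$, it is $(M/\rho)r$, where $r\in\{1,2,3\}$ if $\rho\ge4$ and $r\in\{1,2\}$ if $\rho=3$. In either case it is nonzero. □

### 4.4. Forcing Large DFAs

Assume from now on that $\varphi$ is unsatisfiable. A character $\chi$ of $A$ lifts to $F$ and extends to the group of all functions $\{0,1\}^n\to\mathbb Z_M$. It therefore has the form

$$
\chi([f])=\exp(2\pi i\,\ell(f)/M)
$$

for some integer-valued $\ell$, where $\ell(\sigma)\equiv0\pmod M$ for every null letter $\sigma$. For an active $q$, put $\omega=\exp(2\pi i/\rho)$. Then $\chi((M/\rho)[f])=\omega^{\ell(f)}$.

**Proposition 4.7.** *There is a constant $\gamma<1$, depending only on $M$, with the following property. Let $b<a$, and suppose that $\ell(y_0)\not\equiv0\pmod p$ for some $y_0\in V^b$. Then a random combination $f$ of order $b+1$ satisfies*

$$
\bigl|\mathbb E\,\omega^{\ell(f^\kappa)}\bigr|\le\gamma^k.
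$$

**Proof.** Apply Lemma 4.4 to the function $x\mapsto\ell(x)y_0(x)\bmod p$. Its hypotheses hold because the product of $y_0$ and a forbidden cell is a null letter. We obtain $e_1,\dots,e_k\in V^{b+1}$ with disjoint supports and $\ell(e_i)\not\equiv0\pmod p$.

Fix all other coefficients, so that $f=f_0+\sum_i\xi_ie_i$. Disjointness gives

$$
\ell(f^\kappa)=\ell(f_0^\kappa)+\sum_iQ_i(\xi_i),
\qquad
Q_i(\xi)=\ell\bigl(e_i((f_0+\xi)^\kappa-f_0^\kappa)\bigr).
$$

Each $Q_i$ is a nonconstant function modulo $\rho$. For odd $p$, it is a polynomial of degree $p-1$ with nonzero leading coefficient $\ell(e_i)$. For $\rho=4$, we have $Q_i(0)=0$, while $Q_i(1)=\ell(e_i)+2\ell(e_if_0)$ is odd.

Let $\gamma$ be the maximum of $|\mathbb E_\xi\,\omega^{Q(\xi)}|$ over the finitely many relevant $\rho$ and nonconstant functions $Q:\mathbb Z_\rho\to\mathbb Z_\rho$. Then $\gamma<1$, and independence of the $\xi_i$ gives the bound. □

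**Proposition 4.8.** *If $\rho_q\ge4$, every character satisfies $\operatorname{Re}\mathbb E_{z\sim\nu_q}\chi(z)\ge-\gamma^k$.*

**Proof.** The expectation equals $\omega^{2\ell(1)}|\mathbb E\,\omega^{\ell(f^\kappa)}|^2$. If $p$ divides $\ell(1)$, the first factor is 1, including when $\rho=4$. The expectation is then nonnegative. Otherwise, apply Proposition 4.7 with $b=0$. □

**Proposition 4.9.** *Every subgroup $H\le A$ of index at most $16K$ satisfies $\nu(H)\ge\delta$.*

**Proof.** Let $B=A/H$ and $b_q=|(M/\rho_q)B|$. Write $q=p^e$ and $\rho_q=p^s$, so that $d_q=e/s$.

Decompose $B$ into cyclic factors of prime power order. Multiplication by $M/\rho_q$ annihilates the factors of order prime to $p$. It maps a factor of order $p^i$, where $i\le e$, onto a group of order

$$
p^{\max(0,\,i-e+s)}\le p^{is/e}.
$$

Thus $b_q^{d_q}$ is at most the $p$-part of $|B|$, and $\prod_qb_q^{d_q}\le16K$. We can therefore fix an active $q$ with

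$$
b_q\le(16K)^{1/d}.\tag{5}
$$

For any random $z\in A$, the probability that $z\in H$ is the average of $\mathbb E\chi(z)$ over the characters $\chi$ of $B$.

*Case 1: $\rho_q\ge4$.* A $1/b_q$ fraction of these characters are trivial on $(M/\rho_q)B$, and each of them has expectation 1 under $\nu_q$. Proposition 4.8 bounds the others. Hence $\nu_q(H)\ge1/b_q-\gamma^k$.

*Case 2: $\rho_q=3$.* Let $B_j\le B$ be generated by the images of $(M/3)[y]$ for $y\in V^{a_j}$. These are $\mathbb F_3$-vector spaces, and

$$
B_0\subseteq\dots\subseteq B_J\subseteq(M/3)B.
$$

For some $j\ge1$, therefore, $|B_j/B_{j-1}|=3^r\le b_q^{1/J}$. Condition on the choice of this $j$ in $\nu_q$. Regard $z$ as an element of $B_j$, and let $z'$ be $z$ plus an independent uniform element of $B_{j-1}$.

If $\chi$ is trivial on $B_{j-1}$, then $\mathbb E\chi(z)=\mathbb E\chi(z')$. If it is not, then $\mathbb E\chi(z')=0$, and some $y_0\in V^{a_{j-1}}$ has $\ell(y_0)\not\equiv0\pmod3$. Proposition 4.7 then gives $|\mathbb E\chi(z)|\le\gamma^k$. Hence

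$$
\Pr[z=0]\ge\Pr[z'=0]-\gamma^k=\frac{\Pr[z\in B_{j-1}]}{|B_{j-1}|}-\gamma^k.
$$

The image of $(M/3)[1]$ lies in $B_0$. So $z\in B_{j-1}$ exactly when the image of $(M/3)[f^2]$ vanishes in $B_j/B_{j-1}$. This is the vanishing of $r$ quadratic forms in the coefficients of $f$. By Warning's theorem, it has probability at least $3^{-2r}$. Thus

$$
\Pr[z=0]\ge\frac{3^{-r}}{|B_j|}-\gamma^k\ge b_q^{-1-1/J}-\gamma^k.
$$

In both cases, (5) gives

$$
\nu(H)\ge\frac1{MJ}\Bigl((16K)^{-(1+1/J)/d}-\gamma^k\Bigr).
$$

This is at least $K^{-1/d-2/J}$ for large $n$, because $d\ge1$ and $\gamma^k$ decreases faster than any fixed negative power of $K$. □

**Proof of Lemma 4.3.** Proposition 4.9 supplies the hypothesis of Lemma 4.5, whose conclusion is the required statement. □

## 5. Samples over Two Letters

Encode the letters of $\Sigma$ by binary strings of length $\lceil\log|\Sigma|\rceil$. As in [12, Section 6], an $M$-counter becomes a *counter-like* binary DFA with at most $2M|\Sigma|$ states.

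**Corollary 5.1.** *Fix $M\ge3$, $\epsilon>0$, and $c\ge0$. Unless NP = ZPP, no polynomial-time algorithm finds a consistent DFA with $O(\mathit{opt}^{\,c}|I|^{\theta-\epsilon})$ states for every binary sample labeled by a counter-like DFA of modulus $M$.*

**Proof.** Encode the sample of Theorem 4.1. Its length grows by a factor $O(\log K)$, and $\mathit{opt}\le2M|\Sigma|$ in the satisfiable case. A consistent binary DFA induces a consistent DFA over $\Sigma$ on the same state set. The proof of Theorem 4.1 therefore applies. □

## 6. Nondeterministic Representations

The size of a regular expression or regular grammar is its number of symbols. The *size* of an NFA here counts both states and transitions.

**Theorem 6.1.** *Let $M$ be divisible by 4 or by a prime at least 5, and fix $\epsilon>0$ and $c\ge0$. Unless NP = ZPP, no polynomial-time algorithm finds either of the following for every sample consistent with an $M$-counter:*

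1. *a consistent NFA, regular grammar, or regular expression of size $O(|\Sigma|^c|I|^{1/2-\epsilon})$;*
2. *a consistent NFA with $O(|\Sigma|^c|I|^{1/3-\epsilon})$ states.*

**Proof.** Fix an active $q$ with $\rho_q\ge4$. Use positive words $W(u)W(-u)$ and negative words $W(u+z)W(-u)$, where $u$ is uniform in $A$ and $z\sim\nu_q$. The proof of Lemma 4.2 is unchanged.

Suppose that $\varphi$ is unsatisfiable and that an NFA with at most $K$ states accepts the positive word for at least half of all $u$. For each such $u$, fix an accepting path. Put $u$ in $C_s$ if this path is in state $s$ after $W(u)$. The sets $C_s$ are disjoint, and their densities $\alpha_s$ sum to at least $1/2$.

The negative word is accepted whenever $u$ and $u+z$ lie in the same $C_s$. By Fourier expansion, this event has probability

$$
\sum_s\sum_\chi|\widehat{\mathbf 1_{C_s}}(\chi)|^2\operatorname{Re}\mathbb E\chi(z)
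\ge\sum_s\alpha_s^2-\gamma^k\ge\frac1{4K}-\gamma^k\ge\frac1{8K}.
$$

The first inequality separates the trivial character and applies Proposition 4.8 and Parseval's identity to the rest.

Every representation in part 1 of size at most $K/2$ has an equivalent NFA with at most $K$ states [12, Lemmas 2.3 and 2.5]. These representations define $\exp(O(K\log K))$ languages. Thus $\lceil K^{2+1/J}\rceil$ examples of each sign exclude all of them with probability $1-o(1)$.

There are $\exp(O(K^{2+1/J}))$ NFAs with at most $K$ states, so $\lceil K^{3+2/J}\rceil$ examples of each sign suffice for part 2. The two samples have lengths $O(K^{2+3/J})$ and $O(K^{3+4/J})$. Choose $J$ large and conclude as in Theorem 4.1. □

For $M=4$ and for primes $M\ge5$, Theorem 3.1 gives an NFA and a regular grammar of size $O(|\Sigma||I|^{1/2})$. The exponent in part 1 is therefore exact for these moduli and these two representations.

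## 7. The Cost of Learning with DFA Hypotheses

A pac-learner is given $\Sigma$, a bound on the modulus, and an accuracy $\epsilon$. It draws labeled examples from an unknown distribution on words of length at most $L$. With probability at least $2/3$, it must output a DFA of error at most $\epsilon$. Its time must be polynomial in $|\Sigma|$, the bound on the modulus, $L$, and $1/\epsilon$.

**Theorem 7.1.** *Fix $M\ge3$. The $M$-counters can be pac-learned with DFAs of at most $M^2(2/\epsilon)^{d}$ states. Unless NP = RP, they cannot be pac-learned with DFAs of $O((|\Sigma|L)^c\epsilon^{-d'})$ states for any constants $c\ge0$ and $d'<d$.*

**Proof.** Apply Lemma 3.2 to a random sample, using multiplicities as weights and $R=2/\epsilon$. The DFA that tests whether $h[w]=0$ has empirical error at most $\epsilon/2$. It is specified by $O(\log M\log(2/\epsilon))$ vectors of residues indexed by $\Sigma$. The logarithm of the number of possible hypotheses is therefore polynomial. By Hoeffding's inequality and a union bound, a sample of polynomial size gives true error at most $\epsilon$ with probability at least $2/3$.

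For the lower bound, run the supposed learner on the equal mixture of $\mathcal D^+$ and $\mathcal D^-$, labeled by their signs, with $\epsilon=\delta/64$. Choose $J$ large enough that

$$
3c/J+d'(1/d+2/J)<1.
$$

If $\varphi$ is satisfiable, then with probability at least $2/3$ the learner returns a DFA with at most $K$ states and error at most $\delta/64$. If $\varphi$ is unsatisfiable, Lemma 4.3 shows that every DFA of that size has error at least $\delta/16$.

Polynomially many fresh examples distinguish these cases. Hence NP $\subseteq$ BPP, which implies NP = RP [11]. □

**Corollary 7.2.** *Counters with prime modulus are pac-learnable in terms of DFAs. Unless NP = RP, the class of all counters is not.*

**Proof.** For primes, $d\le1$, so the learner above runs in time polynomial in the modulus. Try each prime up to the given bound, and keep any hypothesis with empirical error at most $\epsilon/2$.

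A learner for all counters would have output size bounded by a single polynomial in its parameters. Choose $M$ with $d(M)$ greater than the degree of that polynomial, and apply Theorem 7.1. □

## 8. Conclusion

Assuming NP $\ne$ ZPP, the approximation exponent of the minimum consistent DFA problem for counters modulo $M$ is exactly $d(M)/(d(M)+1)$. It is attained by solving linear equations, hashing, and memorizing the remaining errors.

Three questions remain. Can the reduction be made deterministic without losing the exponent? What is the threshold when an NFA is charged only for its states? For primes at least 5, it lies between $1/3$ and $1/2$. Finally, which exponents occur when the cyclic group is replaced by another finite group, or when the counter may have several accepting states?
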